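\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\N{\mathcal{N}}
\def\W{\mathcal{W}}
\def\F{\mathcal{F}}
\def\LL{\mathcal{L}}
\def\DD{\mathsf{D}}
\def\II{\mathsf{I}}
\def\CC{\mathsf{C}}
\def\eps{\varepsilon}
\def\op{\mathrm{op}}
\def\HS{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title{\bf A Lindeberg--Feller theorem for strong Gaussian approximation of sums and U-statistics in arbitrary dimension}
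\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a necessary and sufficient condition for the sequential process of a non-degenerate vector-valued U-statistic of i.i.d.\ observations to admit a Gaussian coupling whose uniform Euclidean error is negligible relative to the size of the process. Only second moments are assumed, and neither the dimension $d$ nor the covariance spectrum is restricted. The condition involves a single observation, and for $d=1$ it is Lindeberg's. It comes from a Lindeberg--Feller theorem for arrays of independent, not necessarily identically distributed vectors, which we prove under a matrix form of Feller's negligibility assumption. When the H\'ajek projection is a regular function of $p$ Gaussian inputs and has a flat covariance spectrum, the condition becomes $d=o(np)$. In particular, the spatial Kendall's tau matrix of spherical data in $\R^p$, $p\ge5$, can be coupled if and only if $p=o(n)$. The same condition characterizes the Brownian bridge approximation of the CUSUM process at this accuracy. It does not follow from asymptotic normality of the full-sample statistic, even in total variation.
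\end{abstract}

\noindent\textbf{Keywords: change point test, high-dimensional central limit theorem, Lindeberg condition, strong Gaussian approximation, U-statistics}

\section{Introduction}\label{sec:intro}

Many measures of dispersion and dependence are estimated by the U-statistics of \citet{Hoeffding}, and their dimension $d$ is often comparable to the sample size $n$ or larger. Sequential procedures, such as change-point tests, use the whole path of estimates computed from the first $k\le n$ observations. \citet{LCH} coupled this path with a Gaussian random walk in Euclidean norm. If the H\'ajek projection has $L^q$ norm at most $B$, with $q>2$, their error is of order $B\sqrt{\log n}\,(d/n)^{1/4-1/(2q)}$. They attribute the resulting polynomial limit on $d$ to the Euclidean geometry and to uniformity in time. We ask exactly when such a coupling exists.

For real summands the answer is classical. Under Feller's negligibility assumption, Lindeberg's condition is equivalent to the central limit theorem \citep{Lindeberg,Feller} and to the invariance principle \citep{Prokhorov}. When $d\to\infty$ there need not be a limit law, and characteristic functions no longer control the Euclidean coupling error.

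The high-dimensional literature has concentrated on upper bounds. For one sum, Wasserstein bounds under boundedness or moment assumptions are due to \citet{Zhai}, \citet{EMZ} and \citet{Bonis}. The sequential bound of \citet{MS} is the input to \citet{LCH}. Recently \citet{FSWW} obtained sharp fourth-moment bounds and a dimension-free sequential coupling; see also the survey in \citet{CMU}. For isotropic summands these moment bounds are informative only when $d=o(n)$. Larger dimensions can be reached under a Poincar\'e inequality or through Stein kernels \citep{LNP,CFP,Mikulincer}, but these are only sufficient conditions. Another line of work compares the probabilities of rectangles or balls, for instance \citet{Chen} and \citet{CD} for U-statistics. Optimal growth rates of $d$ for several classes of sets are studied by \citet{ChD}. We are not aware of a condition that is both necessary and sufficient for the Euclidean coupling of a given array in unrestricted dimension.

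Our main result is such a condition. Let $V_1,\dots,V_n$ be independent and centered, with $\Cov V_i\preceq w_i\Sigma$, where $\Tr\Sigma=\sum_iw_i=1$ and $\max_iw_i\to0$. We prove that their partial sums can be coupled with those of independent Gaussian vectors of the same covariances, with uniform error tending to zero, if and only if
\[
\max_{k\le n}\ \sup_{\psi}\ \sum_{i\le k}\E\ip{V_i}{\psi(V_i)-\psi(0)-\nabla\psi(0)V_i}\longrightarrow0
\qquad\text{for every }t>0 .
\]
Here $\psi$ ranges over the convolutions of $1$-Lipschitz maps $\R^d\to\R^d$ with $\N(0,t\Sigma)$. For $d=1$ this is Lindeberg's condition. The theorem transfers to non-degenerate U-statistics of any order based on i.i.d.\ observations. As in the classical theorem, the error is measured relative to the root mean square size $\sigma$ of the statistic. If $\sigma\asymp1$, this is the absolute error considered by \citet{LCH}. If $\sigma\to\infty$, it is a weaker requirement than theirs.

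Both directions rest on an information inequality. A Gaussian vector observed in Gaussian noise carries a known amount of information. If it is close to a sum of independent terms, almost all of that information is spent on the mean shifts that the terms induce. Conditioning on one term must therefore act almost as a translation, which gives necessity. The inequality also shows that the sum over a random subsample reveals little about which indices were sampled. This is the main step towards sufficiency for non-identically distributed summands.

We then make the condition more explicit for i.i.d.\ observations. It holds if one projected observation cannot be estimated from Gaussian noise with $\eps n/\log n$ times its covariance, for every $\eps>0$. For well-conditioned covariances, the same property at noise level $\eps n$ is necessary. Neither level can be improved. For regular functions of $p$ Gaussian inputs with a flat spectrum, the condition is exactly $d=o(np)$. For the spatial Kendall's tau matrix of spherical data this means $p=o(n)$, whereas the bounds of \citet{LCH} and \citet{FSWW} require $p=o(\sqrt n)$.

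Section~\ref{sec:main} states the main results and Section~\ref{sec:app} gives the applications. Section~\ref{sec:conclude} concludes. All proofs are in the appendix.

\section{Main results}\label{sec:main}

\subsection{Preliminaries}

Dimensions, laws and kernels may all depend on $n$, and limits are taken as $n\to\infty$. We write $|\cdot|$ for the Euclidean norm and $\|Y\|=(\E|Y|^2)^{1/2}$. Operator, Hilbert--Schmidt and trace norms carry subscripts. The quadratic Wasserstein distance is $\W$, and for a centered vector $S$ we put
\[
\Delta(S)=\W\big(S,\N(0,\Cov S)\big).
\]
Couplings are constructed on extensions of the probability space.

Given a covariance matrix $\Sigma$, we work in its range and let $G\sim\N(0,\Sigma)$ be independent of everything else. For $t>0$ and a centered square-integrable vector $V$, define
\begin{gather*}
\F_t=\big\{x\mapsto\E\phi(x+\sqrt t\,G):\ |\phi(x)-\phi(y)|\le|x-y|\text{ for all }x,y\big\},\\
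\ell_V(\psi)=\E\ip{V}{\psi(V)-\psi(0)-\nabla\psi(0)V},\qquad\psi\in\F_t ,
\end{gather*}
where $\phi$ maps the space into itself. The class $\F_t$ is closed under sign changes and translations of the argument.

Let $X_1,\dots,X_n$ be i.i.d., and let $h$ be a symmetric square-integrable $\R^d$-valued kernel of order $r$. Put $\theta=\E h(X_1,\dots,X_r)$ and $g(x)=\E h(x,X_2,\dots,X_r)-\theta$. For $r\le k\le n$ let
\[
U_k=\binom kr^{-1}\sum_{i_1<\dots<i_r\le k}h(X_{i_1},\dots,X_{i_r}),
\qquad T_k=\frac{k}{r\sqrt n}(U_k-\theta).
\]
For $r=2$ this is the process of \citet{LCH}. In statements about U-statistics, $\Sigma=\Cov g(X_1)$ and $\sigma^2=\Tr\Sigma>0$. We shall return to two of their examples, both with data in $\R^p$.

\begin{example}[Gini's mean difference]\label{ex:gmd}
Here $d=p$ and $h_j(x,y)=|x_j-y_j|$.
\end{example}

\begin{example}[Spatial Kendall's tau matrix]\label{ex:skt}
Here $d=p^2$ and $h(x,y)=(x-y)(x-y)^\top/|x-y|^2$. The kernel has norm one, whatever the tails of the data.
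\end{example}

\subsection{Sequential Gaussian approximation for partial sums}

Let $V_1,\dots,V_n$ be independent centered vectors in $\R^d$. We make one assumption.
\begin{itemize}
\item[(A1)] There are a covariance matrix $\Sigma$ with $\Tr\Sigma=1$ and weights $w_i\ge0$ with $\sum_iw_i=1$ such that $\Cov V_i\preceq w_i\Sigma$ and $\max_iw_i\to0$.
\end{itemize}
For $d=1$ and total variance one, (A1) is Feller's condition. It holds for every normalized i.i.d.\ row in any dimension. After rescaling, it also holds if every $\Cov V_i$ is at most a fixed multiple of the average covariance.

\begin{theorem}\label{thm:LF}
Under (A1), the following are equivalent.
\begin{itemize}
\item[(i)] There are couplings with independent $Z_i\sim\N(0,\Cov V_i)$ such that $\max_{k\le n}|\sum_{i\le k}(V_i-Z_i)|\to0$ in probability.
\item[(ii)] There are such couplings for which the convergence holds in $L^2$.
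\item[(iii)] For every $t>0$,
\begin{equation}\label{eq:L}
\max_{k\le n}\ \sup_{\psi\in\F_t}\ \sum_{i\le k}\ell_{V_i}(\psi)\longrightarrow0 .
\end{equation}
\end{itemize}
\end{theorem}

For $d=1$, every $\psi\in\F_t$ has $|\psi'|\le1$ and $|\psi''|\le t^{-1/2}$, so $\ell_V(\psi)\le\E V^2\min(2,|V|/\sqrt t)$. The choice $\phi(x)=-\sqrt t\sin(x/\sqrt t)$ gives
\[
\ell_V(\psi)=e^{-1/2}\,\E\{V^2-\sqrt t\,V\sin(V/\sqrt t)\}\ge c\,\E V^21\{|V|>\sqrt t\}.
\]
Hence (iii) is Lindeberg's condition. In this case it is close to the zero-bias formulation of \citet{Goldstein}. In high dimension the literal condition $\sum_i\E|V_i|^21\{|V_i|>\eps\}\to0$ is not sufficient, as Example~\ref{ex:skt} with $p=n$ will show.

Necessity comes from the following inequality, in which $d$ does not appear.

\begin{proposition}\label{prop:feller}
Let $\Tr\Sigma=1$, and let $S=\sum_iV_i$ be a finite sum of independent centered vectors with $\Cov S\preceq w\Sigma$. For $t\ge2w$,
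\[
\sup_{\psi\in\F_t}\sum_i\ell_{V_i}(\psi)\le2\sqrt w\,\Delta(S)+w\sqrt{2w/t}.
\]
\end{proposition}

The supremum stands outside the sum, both here and in \eqref{eq:L}. Replacing the summands one at a time would require it inside, because each replacement meets a different test function. Sufficiency therefore needs a separate argument when the $V_i$ have different laws.

\subsection{Sequential Gaussian approximation for U-statistics}

We use the following quantitative form of non-degeneracy.
\begin{itemize}
\item[(A2)] $\|h(X_1,\dots,X_r)-\theta\|^2\log n=o(n\sigma^2)$.
\end{itemize}
The order $r$ may grow with $n$. Since $\|h-\theta\|^2\ge r\sigma^2$, (A2) forces $r=o(n)$. Define
\[
\LL(t)=\frac1{\sigma^2}\sup_{\psi\in\F_t}\ell_{g(X_1)}(\psi),\qquad
\delta_k=\frac{\Delta(S_k)}{\sigma\sqrt k},\qquad S_k=\sum_{i\le k}g(X_i).
\]

\begin{theorem}\label{thm:U}
Under (A2), there are couplings with i.i.d.\ $Z_i\sim\N(0,\Sigma)$ such that
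\[
\max_{r\le k\le n}\Big|T_k-\frac1{\sqrt n}\sum_{i\le k}Z_i\Big|=o_p(\sigma)
\]
if and only if
\begin{equation}\label{eq:LU}
\LL(\eps n)\longrightarrow0\qquad\text{for every }\eps>0 .
\end{equation}
In that case the error can be made $o(\sigma)$ in $L^2$. Moreover, for every square-integrable kernel, $k\ge1$ and $t>0$,
\begin{equation}\label{eq:two}
\delta_k\le\big\{2\LL(t)+2t^{-1/2}\big\}^{1/2}+2\sqrt{t/k},
\qquad
\LL(t)\le2\delta_k+\sqrt{2k/t}\quad\text{if }t\ge2k .
\end{equation}
\end{theorem}

Condition \eqref{eq:LU} has a statistical interpretation. Let
\[
\beta(u)=\sigma^{-1}\big\|\E\{g(X_1)\mid g(X_1)+\sqrt u\,G\}\big\| .
\]
Thus $\beta(u)^2$ is the fraction of the variance of one projected observation that the best estimator recovers from noise with $u$ times its covariance.

\begin{theorem}\label{thm:beta}
\begin{itemize}
\item[(a)] For $0<u<t$ we have $\LL(t)\le2\beta(u)+\{2u\log(1+u)/t\}^{1/2}$. Hence \eqref{eq:LU} holds if $\beta(\eps n/\log n)\to0$ for every $\eps>0$.
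\item[(b)] If the ratio of the largest to the smallest nonzero eigenvalue of $\Sigma$ is bounded, then \eqref{eq:LU} implies $\beta(\eps n)\to0$ for every $\eps>0$.
\item[(c)] There is an array with $d=1$ for which $\beta(2n/\log n)\to0$ but \eqref{eq:LU} fails. For every positive sequence $u_n=o(n)$ there is an array with equal nonzero eigenvalues for which \eqref{eq:LU} holds but $\liminf\beta(u_n)>0$.
\end{itemize}
\end{theorem}

\subsection{Gaussian approximation for full sums}

For real i.i.d.\ rows, asymptotic normality of the standardized sum implies the invariance principle. This implication fails in high dimension.

\begin{theorem}\label{thm:full}
There is an array with kernel $h(x,y)=x+y$ and $\|\Sigma-2I_d\|_{\HS}\to0$ such that the total variation distance between $\Law(T_n)$ and $\N(0,\Sigma)$ tends to zero, while \eqref{eq:LU} fails.
\end{theorem}

Assumption (A2) holds for this kernel. So $T_n$ can be made equal to a Gaussian vector with probability tending to one, although no sequential coupling has error $o_p(\sigma)$.

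\section{Statistical applications}\label{sec:app}

\subsection{Application to dimension thresholds}

Let $K\ge1$ be a constant.
\begin{itemize}
\item[(B1)] $g(X_1)$ has the law of $\zeta F(\omega)$, where $\omega\sim\N(0,I_p)$, the scalar $\zeta\in[-1,1]$ is independent of $\omega$, and $F:\R^p\to\R^d$ is weakly differentiable with $\E F(\omega)=0$ and $\E\|\nabla F(\omega)\|_{\op}^4\le K\sigma^4/p^2$.
\item[(B2)] $\|\Sigma\|_{\op}\le K\sigma^2/d$.
\end{itemize}
The Gaussian Poincar\'e inequality gives $\sigma^2\le p\,\E\|\nabla F\|_{\op}^2$. So (B1) asks that the derivative be no larger than the variance requires. Assumption (B2) asks that the variance be spread over a fixed fraction of the $d$ directions.

\begin{theorem}\label{thm:np}
Under (B1)--(B2), condition \eqref{eq:LU} holds if and only if $d=o(np)$.
\end{theorem}

\medskip\noindent\textbf{Example \ref{ex:gmd} (continued).}
Let $X_1\sim\N(\mu,\Omega)$ with $\|\Omega\|_{\op}=O(\Tr\Omega/p)$. By scaling, $\sigma^2$ is a positive absolute multiple of $\Tr\Omega$, and $\|h-\theta\|^2\le2\Tr\Omega$. The map $g$ is $1$-Lipschitz, so $F(\omega)=g(\mu+\Omega^{1/2}\omega)$ satisfies $\|\nabla F\|_{\op}^2\le\|\Omega\|_{\op}$. The Poincar\'e inequality gives $\|\Sigma\|_{\op}\le\|\Omega\|_{\op}$. Hence (A2), (B1) and (B2) hold with $d=p$. A coupling with error $o(\sigma)$ exists however fast $d$ grows.

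\medskip\noindent\textbf{Example \ref{ex:skt} (continued).}
Let $p\ge5$ and $X_1=\mu+Ru$, where $u=\omega/|\omega|$ and $R>0$ is independent of $\omega$ with an arbitrary law. Let $X_2=\mu+R'u'$ and $D=X_1-X_2$. Rotation invariance gives
\[
g(X_1)=\zeta\,(uu^\top-I_p/p),\qquad \zeta=\frac{pc-1}{p-1},\qquad c=\E\{\ip uD^2/|D|^2\mid R\}.
\]
Since $|D|^2=R\ip uD-R'\ip{u'}D$, the Cauchy--Schwarz inequality yields
\[
\frac{\ip uD^2+\ip{u'}D^2}{|D|^2}\ge\frac{|D|^2}{R^2+R'^2}.
\]
The right side has mean one. Thus $\E c\ge1/2$, $\E\zeta\ge3/8$ and $1/9\le\sigma^2\le1$, so (A2) holds. On the traceless symmetric matrices, whose dimension is at least $p^2/2$, $\Sigma$ is a multiple of the identity. This gives (B2). Finally, $F(\omega)=uu^\top-I_p/p$ has $\|\nabla F\|_{\op}=\sqrt2/|\omega|$, with fourth moment $4/\{(p-2)(p-4)\}$. This gives (B1). Therefore a sequential coupling with absolute error $o_p(1)$ exists \emph{if and only if} $p=o(n)$.

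\subsection{Application to change point analysis}

Let $U_k^*$ be the U-statistic of $X_{k+1},\dots,X_n$, and consider the CUSUM process
\[
\mathcal C_n(k)=\sqrt n\,\frac kn\Big(1-\frac kn\Big)(U_k-U_k^*),\qquad r\le k\le n-r .
\]

\begin{theorem}\label{thm:cusum}
Let the observations be i.i.d.\ and assume (A2). There are couplings with Brownian bridges $\mathcal B_n$ of covariance $(\min(s,t)-st)\Sigma$ such that
\[
\max_{r\le k\le n-r}\big|r^{-1}\mathcal C_n(k)-\mathcal B_n(k/n)\big|=o_p(\sigma)
\]
if and only if \eqref{eq:LU} holds.
\end{theorem}

For the spatial Kendall's tau matrix of spherical data with $p\ge5$, the bridge approximation with error $o_p(1)$ therefore holds exactly when $p=o(n)$.

\section{Concluding remark}\label{sec:conclude}

Under (A1) or (A2), one Lindeberg condition decides whether a sequential Euclidean coupling with negligible relative error exists. Euclidean geometry does not by itself limit the dimension at this accuracy.

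The results have three limitations. First, the equivalences concern the accuracy $o(\sigma)$. A functional that fluctuates on a smaller scale, such as the norm when the effective rank is large, needs a finer approximation before its quantiles can be used. Second, we do not treat the estimation of $\Sigma$. Third, independence enters through the information inequality. We do not know an analogue for dependent observations, or for arrays that violate (A1).

\appendix
\section{Proofs}

Throughout, $\Tr\Sigma=1$, which for U-statistics is a rescaling of $h$. We restrict to the range of $\Sigma$, so that $\Sigma$ is invertible. A vector $V$ \emph{has weight} $w$ if it is centered and $\Cov V\preceq w\Sigma$. Then $\|V\|^2\le w$. The letter $C$ denotes absolute constants, and $I(\cdot\,;\cdot)$ is mutual information.

\subsection{From Stein's identity to couplings}

\begin{lemma}\label{lem:stein}
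Let $U$ be centered with covariance $A$. If $\E\ip U{\phi(U)}-\E\Tr(A\nabla\phi(U))\le s$ for all smooth $1$-Lipschitz $\phi$, then $\Delta(U)^2\le2s$.
\end{lemma}

\begin{proof}
We first reprove the comparison of Wasserstein and Zolotarev distances in \citet{BB}. Couple $U$ optimally with $Z\sim\N(0,A)$. Then $U\in\partial f(Z)$ for a closed convex function $f$, that is, $Z=\prox_f(U+Z)$. The proximal map is a gradient and $\mathrm{id}-2\prox_f$ is nonexpansive. So $x\mapsto x-\prox_f(2x)$ is a $1$-Lipschitz gradient $\nabla\Phi$. With $M=(U+Z)/2$ and $D=(U-Z)/2$ we have $\nabla\Phi(M)=D$, and
\[
\Phi(U)-\Phi(Z)=\int_{-1}^1\ip{\nabla\Phi(M+vD)}D\,dv\ge\int_{-1}^1(1-|v|)|D|^2dv=|D|^2 .
\]
Thus $\Delta(U)^2\le4\{\E\Phi(U)-\E\Phi(Z)\}$. In bounding this difference we may take $\Phi$ smooth, by mollification, and $Z$ independent of $U$. The map $\phi_v(x)=v^{-1/2}\E\nabla\Phi(\sqrt v\,x+\sqrt{1-v}\,Z)$ is $1$-Lipschitz. Gaussian integration by parts gives
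\[
\frac d{dv}\E\Phi(\sqrt v\,U+\sqrt{1-v}\,Z)=\tfrac12\E\{\ip U{\phi_v(U)}-\Tr(A\nabla\phi_v(U))\}\le s/2 .
\]
Integrate over $0<v<1$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $V_1,\dots,V_m$ be independent with weights $w_i$, and let $t>0$.
\begin{itemize}
\item[(a)] $\Delta(\sum_iV_i)\le2\sqrt t+\big[2\sum_i\{\sup_{\F_t}\ell_{V_i}+w_i^{3/2}t^{-1/2}\}\big]^{1/2}$.
\item[(b)] Let $S^*$ be the sum of $\pi_i$ independent copies of each $V_i$, where the $\pi_i$ are independent Poisson variables of mean $\eta$. Then $\Delta(S^*)\le2\sqrt t+\big[2\eta\sup_{\F_t}\sum_i\ell_{V_i}\big]^{1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $S$ be either sum. We apply Lemma~\ref{lem:stein} to $S+\sqrt tG$, and removing the noise from both sides costs $2\sqrt t$. The terms due to $G$ cancel by integration by parts. It remains to bound $\E\ip S{\psi(S)}-\E\Tr(\Cov S\,\nabla\psi(S))$ for $\psi\in\F_t$.

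In (b), the Poisson identity $\E\pi f(\pi)=\eta\E f(\pi+1)$ shows that this equals $\eta\,\E\sum_i\ell_{V_i}(\psi(S^*+\cdot))$.

In (a), with $\Sigma_i=\Cov V_i$, it equals
\[
\sum_i\E\,\ell_{V_i}(\psi(S-V_i+\cdot))+\sum_i\E\Tr\big(\Sigma_i\{\nabla\psi(S-V_i)-\nabla\psi(S)\}\big).
\]
Now $\Tr(\Sigma_i\nabla\psi(x))=t^{-1/2}\E\ip{\Sigma_i\Sigma^{-1}G}{\phi(x+\sqrt tG)}$. Since $\Sigma_i\Sigma^{-1}\Sigma_i\preceq w_i^2\Sigma$, this function of $x$ has Lipschitz constant at most $w_it^{-1/2}$. Finally $\E|V_i|\le w_i^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:hermite}
Let $V$ be centered, $0<t<t'$ and $e=\W(V+\sqrt tG,\sqrt tG)$. Then $\sup_{\F_{t'}}\ell_V\le\|V\|\,(2e+t/\sqrt{t'})$.
\end{lemma}

\begin{proof}
Write $V+\sqrt tG=Y+\xi$ with $Y\sim\N(0,t\Sigma)$ and $\|\xi\|=e$. Let $Y'$ be $Y$ plus an independent $\N(0,(t'-t)\Sigma)$ vector. Let $\psi\in\F_{t'}$ come from $\phi$, and put $J=\nabla\psi(0)$, so that $\|J\|_{\op}\le1$. The Hermite expansion under the law of $Y'$ is
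\[
\phi(y)=\psi(0)+Jy+\phi_2(y),
\]
where $\phi_2$ has only terms of degree at least two and $\|\phi_2(Y')\|\le\|\phi(Y')-\phi(0)\|\le\sqrt{t'}$. Conditioning on $Y$ multiplies the norm of the term of degree $q$ by $(t/t')^{q/2}$. Hence $|\E\ip V{\phi_2(Y')}|\le\|V\|t/\sqrt{t'}$. Also $\E\ip V{JY'}=\E\ip V{J(V-\xi)}$. Lastly, $\E\ip V{\psi(V)}=\E\ip V{\phi(Y'+\xi)}$ differs from $\E\ip V{\phi(Y')}$ by at most $\|V\|e$.
\end{proof}

\subsection{The information inequality}

Use an eigenbasis of $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d>\lambda_{d+1}=0$. A subscript $[j]$ denotes the first $j$ coordinates. For fixed $t>0$ put
\[
c_j=2t(\lambda_j-\lambda_{j+1})\ge0,\qquad
\DD(\mu\,\|\,\nu)=\sum_jc_j\KL(\mu_{[j]}\,\|\,\nu_{[j]}),\qquad\gamma_v=\N(v,t\Sigma).
\]
Note that $\sum_{j\ge a}c_j=2t\lambda_a$ and $\sum_jjc_j=2t$. If $\mu$ has mean $m$, then
\begin{align}
\W(\mu,\gamma_v)^2&\le\DD(\mu\,\|\,\gamma_v),\label{eq:T}\\
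\DD(\mu\,\|\,\gamma_0)&=\DD(\mu\,\|\,\gamma_v)+2\ip vm-|v|^2.\label{eq:shift}
\end{align}
For \eqref{eq:T}, couple the coordinates successively by conditional quantiles, as in \citet{Talagrand}. Put $K_j=\KL(\mu_{[j]}\|(\gamma_v)_{[j]})$ and $K_0=0$. His one-dimensional inequality and the chain rule bound the cost of coordinate $j$ by $2t\lambda_j(K_j-K_{j-1})$. Summation by parts gives \eqref{eq:T}. For \eqref{eq:shift}, the log-likelihood ratio of $(\gamma_v)_{[j]}$ to $(\gamma_0)_{[j]}$ is $\sum_{a\le j}(2v_ay_a-v_a^2)/(2t\lambda_a)$.

Let $A_1,\dots,A_m$ be independent random elements and let $V_i$ be a centered function of $A_i$. Suppose that $S=\sum_iV_i$ has weight $w\le t/2$. Couple $Z\sim\N(0,\Cov S)$ with $(A_i)$ so that $\|S-Z\|=\Delta(S)$. Let $Z'\sim\N(0,t\Sigma-\Cov S)$ be independent of all of these, and set
\[
Y=Z+Z'\sim\gamma_0 .
\]
For any random element $A$ put $\II(A)=\sum_jc_jI(A;Y_{[j]})=\E\,\DD(\Law(Y\mid A)\|\gamma_0)$. Define
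\[
\DD_i=\E\,\DD\big(\Law(Y\mid A_i)\,\|\,\gamma_{V_i}\big),\qquad
\CC=\II(A_1,\dots,A_m)-\sum_i\II(A_i).
\]
Because the $A_i$ are independent,
\begin{equation}\label{eq:TC}
\CC=\sum_jc_j\,\E\KL\Big(\Law(A_1,\dots,A_m\mid Y_{[j]})\,\Big\|\,\bigotimes_i\Law(A_i\mid Y_{[j]})\Big)\ge0 .
\end{equation}

\begin{lemma}\label{lem:budget}
$\CC+\sum_i\DD_i\le\Delta(S)^2+2w^2/t$.
\end{lemma}

\begin{proof}
We have $\Cov Z'\succeq(t-w)\Sigma$. Data processing and the Gaussian channel bound give
\[
I(A_1,\dots,A_m;Y_{[j]})\le I(Z_{[j]};Y_{[j]})\le\sum_{a\le j}\frac{\E Z_a^2}{2(t-w)\lambda_a}.
\]
In particular all the informations above are finite, and
\[
\II(A_1,\dots,A_m)\le\frac t{t-w}\|Z\|^2\le\|Z\|^2+\frac{2w^2}t .
\]
By \eqref{eq:shift}, $\sum_i\II(A_i)=\sum_i\DD_i+2\E\ip SZ-\|S\|^2$. Subtract.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:feller}]
Take $A_i=V_i$. Applying \eqref{eq:T} conditionally on $V_i$ gives $N_i\sim\gamma_0$, independent of $V_i$, with
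\begin{equation}\label{eq:translate}
\|V_i+N_i-Y\|^2\le\DD_i .
\end{equation}
Let $\psi\in\F_t$ come from $\phi$. Integration by parts gives $\Tr(\Cov S\,\nabla\psi(0))=\E\ip Z{\phi(Y)}$. The vector $S-Z$ is centered and independent of $Z'$. Therefore
\begin{align*}
\sum_i\ell_{V_i}(\psi)&=\sum_i\E\ip{V_i}{\phi(V_i+N_i)-\phi(Y)}+\E\ip{S-Z}{\phi(Y)-\phi(Z')}\\
&\le\sqrt w\,\Big(\sum_i\DD_i\Big)^{1/2}+\sqrt w\,\Delta(S).
\end{align*}
Apply Lemma~\ref{lem:budget}.
\end{proof}

The next estimate will show that a single small summand is hard to detect. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

\begin{lemma}\label{lem:hell}
Let $v\in\R^j$ be centered with $\Cov v\preceq\kappa I_j$, and let $N\sim\N(0,I_j)$ be independent of $v$. For $L\ge1$,
\[
H^2\big(\Law(v+N),\Law(N)\big)\le4\kappa j\,(L^{-1}+\kappa e^L).
\]
\end{lemma}

\begin{proof}
Let $v'=v1\{|v|^2\le L\}$, and let $v''$ be an independent copy of $v'$. Then $\P(v\ne v')\le\kappa j/L$, so the squared Hellinger distance between $v+N$ and $v'+N$ is at most $2\kappa j/L$. By Cauchy--Schwarz, $|\E v'|^2\le\kappa\P(v\ne v')$. Also $\E\ip{v'}{v''}^2\le\kappa^2j$. The squared Hellinger distance between $v'+N$ and $N$ is at most their $\chi^2$-divergence, which is
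\[
\E e^{\ip{v'}{v''}}-1\le|\E v'|^2+\tfrac12e^L\E\ip{v'}{v''}^2\le\kappa^2j\,(L^{-1}+e^L/2).
\]
The triangle inequality for $H$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:LF}}

Clearly (ii) implies (i). For a set $B$ of indices let $S_B=\sum_{i\in B}V_i$ and $w_B=\sum_{i\in B}w_i$. For fixed $w>0$ and large $n$, every interval of indices splits into at most $1+2/w$ intervals $B$ with $w_B\le w$.

\medskip\noindent\emph{(i) implies (iii).}
If $Z$ is centered Gaussian and $\|S\|=\|Z\|\le1$, then $\E|Z|^4\le3$, and
\begin{equation}\label{eq:prob}
\|S-Z\|^2=2\E\ip{Z-S}Z\le2\cdot3^{1/4}\big(\E|S-Z|^{4/3}\big)^{3/4}.
\end{equation}
As $\|S-Z\|\le2$, the right side tends to zero whenever $S-Z\to0$ in probability. So (i) gives $\Delta(S_B)\to0$ uniformly over intervals $B$. Split $\{1,\dots,k\}$ as above with $w\le t/2$, and apply Proposition~\ref{prop:feller} to each piece. The left side of \eqref{eq:L} is then at most $o(1)+\sqrt{2w/t}$. Let $w\to0$.

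\medskip\noindent\emph{(iii) implies (ii).}
In Steps 1--3 we show that $\Delta(S_B)\to0$ for every sequence of intervals $B$. In those steps sums run over $i\in B$. By (iii), $\sup_{\F_s}\sum_i\ell_{V_i}\to0$ for every $s>0$.

Fix an integer $M\ge8$, and put $\eta=1/M$ and $t=\eta^{2/3}\ge2\eta$. Assign each index to one of $M$ classes, uniformly and independently of everything else. Let $b_i$ indicate that $i$ is in the first class, and put $b=(b_i)$ and $S=\sum_ib_iV_i$.

\medskip\noindent\emph{Step 1: the sum over a random class is nearly Gaussian.}
Lemma~\ref{lem:sum}(b), with an arbitrarily small smoothing parameter, gives $\Delta(S^*)\to0$. We can couple $b_i$ and $\pi_i$ so that $\E|b_i-\pi_i|=2(e^{-\eta}-1+\eta)\le\eta^2$. Using the same copies of $V_i$ in both sums gives $\|S-S^*\|\le\eta$. The two sums have the same covariance, so $\Delta(S)\le\eta+o(1)$. Apply Lemma~\ref{lem:budget} to $A_i=(b_i,b_iV_i)$, with summands $b_iV_i$ and $w=\eta$. In its notation,
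\begin{equation}\label{eq:step1}
\CC+\sum_i\DD_i\le3\eta^2/t+o(1).
\end{equation}

\medskip\noindent\emph{Step 2: $Y$ reveals little about the class.}
Apply data processing to \eqref{eq:TC} with the maps $A_i\mapsto b_i$. This gives
\[
\II(b)\le\CC+\sum_i\II(b_i).
\]
Fix $i$ and $j$, and let $\gamma=(\gamma_0)_{[j]}$. For $a\in\{0,1\}$ put
\[
P_a=\Law(Y_{[j]}\mid b_i=a),\qquad Q_a=\Law\big((aV_i+\sqrt tG)_{[j]}\big).
\]
Both values of $b_i$ have probability at least $1/M$, so $P_a\le M\gamma$. We use the inequality $x\log x-x+1\le(2+\log M)(\sqrt x-1)^2$ for $0\le x\le M$; see \citet{BM}. It gives
\[
\KL(P_a\|\gamma)\le(2+\log M)H^2(P_a,\gamma)\le2(2+\log M)\{\KL(P_a\|Q_a)+H^2(Q_a,\gamma)\}.
\]
Put $a=b_i$, take expectations, multiply by $c_j$ and sum over $j$. The left side becomes $\II(b_i)$. By joint convexity of $\KL$, the first term in braces contributes at most $\DD_i$. For the second term, $Q_0=\gamma$, and Lemma~\ref{lem:hell} applies to $Q_1$ after whitening, with $\kappa=w_i/t$. Since $\sum_jjc_j=2t$, it contributes at most $8w_i(L^{-1}+e^Lw_i/t)$. The sum of these last terms over $i$ tends to zero if $L\to\infty$ slowly enough. With \eqref{eq:step1},
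\begin{equation}\label{eq:step2}
\II(b)\le C\eta^2t^{-1}\log M+o(1).
\end{equation}

Let $e(b)=\W(\Law(S\mid b)*\gamma_0,\gamma_0)$. We pass from $S+\sqrt tG$ to $S+Z'$, then to $Y=Z+Z'$, and then to $\gamma_0$, each time conditionally on $b$. The eigenvalues of $(t\Sigma)^{-1}\Cov Z'$ lie in $[1-\eta/t,1]$. Hence $\KL(\Law(Z'_{[j]})\|(\gamma_0)_{[j]})\le j\eta^2/(2t^2)$, and \eqref{eq:T} gives $\W(Z',\gamma_0)\le\eta/\sqrt t$. The second passage costs $\Delta(S)$ in $L^2$, and the third costs at most $\II(b)^{1/2}$ by \eqref{eq:T}. By \eqref{eq:step2},
\begin{equation}\label{eq:eb}
\|e(b)\|\le C\eta\sqrt{(\log M)/t}+o(1).
\end{equation}

\medskip\noindent\emph{Step 3: adding the classes.}
Given the assignment, the $M$ class sums are independent and their total has the law of $S_B$. Class $a$ has weight $w^{(a)}$, the sum of its $w_i$. Let $e_a$ be its analogue of $e(b)$. For $t'>t$, Lemmas~\ref{lem:sum}(a) and~\ref{lem:hermite} give $\Delta(S_B)\le2\sqrt{t'}+\sqrt{2\Xi}$ for every assignment, where
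\[
\Xi=\sum_{a=1}^M\Big\{\sqrt{w^{(a)}}\Big(2e_a+\frac t{\sqrt{t'}}\Big)+\frac{(w^{(a)})^{3/2}}{\sqrt{t'}}\Big\}.
\]
We have $\E w^{(a)}\le\eta$ and $\E(w^{(a)})^2\le\eta^2+o(1)$. By \eqref{eq:eb} and the choice $t=\eta^{2/3}$,
\[
\E\,\Xi\le C\eta^{1/6}\big(\sqrt{\log M}+1/\sqrt{t'}\big)+o(1).
\]
Let $n\to\infty$, then $M\to\infty$, then $t'\to0$. This proves $\Delta(S_B)\to0$.

\medskip\noindent\emph{Step 4: the path.}
We use the usual blocking argument, as in \citet{MS}. Split $\{1,\dots,n\}$ into at most $1+2/w$ intervals with $w_B\le w$. Independently for each $B$, couple $(V_i)_{i\in B}$ with $(Z_i)_{i\in B}$ so that $Z_B=\sum_{i\in B}Z_i$ satisfies $\|S_B-Z_B\|=\Delta(S_B)$. Put $\rho^2=\sum_B\Delta(S_B)^2$, which tends to zero.

By Doob's inequality, the maximal error at the ends of the intervals has $L^2$ norm at most $2\rho$. The maximum over $B$ of the norm of the sum of the first $j$ terms of $B$ is a submartingale in $j$. So the oscillations of the two walks inside the intervals contribute at most
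\[
2\big\|\max_B|S_B|\big\|+2\big\|\max_B|Z_B|\big\|\le2\rho+4\Big(3\sum_Bw_B^2\Big)^{1/4}.
\]
The total error is at most $4\rho+4(3w)^{1/4}$. Let $n\to\infty$ and then $w\to0$. \qed

\subsection{Proofs of Theorems~\ref{thm:U} and~\ref{thm:cusum}}

Let $R_k=U_k-\theta-rS_k/k$. It is a U-statistic, hence a reverse martingale. If $s_j^2$ is the second moment of the $j$th canonical Hoeffding kernel, then
\[
\|R_k\|^2=\sum_{j=2}^r\binom rj^2\binom kj^{-1}s_j^2\le\frac{r^2}{k^2}\sum_{j=2}^r\binom rjs_j^2\le\frac{r^2}{k^2}\|h-\theta\|^2 .
\]
Doob's inequality on dyadic ranges of $k$ and (A2) give
\begin{equation}\label{eq:rem}
\Big\|\max_{r\le k\le n}\frac kr|R_k|\Big\|\le4\|h-\theta\|\sqrt{1+\log_2n}=o(\sqrt n).
\end{equation}
For $r=2$ this is essentially the maximal inequality of \citet{LCH}.

\begin{proof}[Proof of Theorem~\ref{thm:U}]
By \eqref{eq:rem} we may replace $T_k$ by $S_k/\sqrt n$. The indices $k<r$ contribute at most $4\sqrt{r/n}\to0$ in $L^2$ under any coupling. Apply Theorem~\ref{thm:LF} to $V_i=g(X_i)/\sqrt n$ and $w_i=1/n$. After rescaling $\phi$, the left side of \eqref{eq:L} equals $\LL(tn)$. The two inequalities in \eqref{eq:two} are Lemma~\ref{lem:sum}(a) with $w_i=1$ and Proposition~\ref{prop:feller} with $w=k$.
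\end{proof}

We record two consequences for later use. By \eqref{eq:two},
\begin{equation}\label{eq:crit}
\text{\eqref{eq:LU} holds}\iff\delta_{\lceil\eps n\rceil}\to0\text{ for every }\eps>0 .
\end{equation}
Next, suppose that $g=g(X_1)$ is represented as a function of a random element $A$. Then $A$ can be coupled with $Y\sim\N(0,k\Sigma)$ so that
\begin{equation}\label{eq:hajek}
\|\E(Y\mid A)-g\|\le\delta_k .
\end{equation}
Indeed, take $k$ independent copies $A_i$ and couple $S_k$ optimally with $Y$. The vectors $\E(Y-S_k\mid A_i)$ are projections onto mutually orthogonal subspaces. Their squared norms sum to at most $k\delta_k^2$, so one of them has norm at most $\delta_k$.

\begin{proof}[Proof of Theorem~\ref{thm:cusum}]
Apply \eqref{eq:rem} to the sample in both directions. Uniformly in $k$,
\[
r^{-1}\mathcal C_n(k)=n^{-1/2}(S_k-kS_n/n)+o_p(1).
\]
Sufficiency now follows from Theorem~\ref{thm:U}. Conversely, let $k=\lceil\eta n\rceil$ with $0<\eta<1$. The leading term and $\mathcal B_n(k/n)$ have equal second moments, so by \eqref{eq:prob} their difference tends to zero in $L^2$. Restoring the linear term on each side gives $\sqrt{k/n}\,\delta_k\le2k/n+o(1)$. By \eqref{eq:two}, $\limsup\LL(\eps n)\le4\sqrt\eta+\sqrt{2\eta/\eps}$ when $\eta<\eps/2$. Let $\eta\to0$.
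\end{proof}

\subsection{Proof of Theorem~\ref{thm:np}}

Let $\omega_v=v\omega+\sqrt{1-v^2}\,\omega'$, where $\omega'$ is a standard Gaussian vector independent of everything else.

\medskip\noindent\emph{Sufficiency.}
This is the Stein kernel method; compare \citet{LNP} and \citet{Mikulincer}. Put $\tau=\zeta^2\int_0^1\nabla F(\omega_v)\nabla F(\omega)^\top dv$. The Gaussian covariance identity gives $\E\ip g{\phi(g)}=\E\ip\tau{\nabla\phi(g)}_{\HS}$ for smooth Lipschitz $\phi$. In particular $\E\tau=\Sigma$. By (B1), $\E\|\tau\|_{\HS}^2\le p\,\E\|\nabla F\|_{\op}^4\le K/p$. So for $1$-Lipschitz $\phi$,
\[
\E\ip{S_k}{\phi(S_k)}-k\E\Tr(\Sigma\nabla\phi(S_k))
=\E\Big\langle\sum_{i\le k}(\tau_i-\Sigma),\nabla\phi(S_k)\Big\rangle_{\HS}\le\sqrt{Kkd/p}.
\]
Lemma~\ref{lem:stein} gives $\delta_k^2\le2\sqrt{Kd/(kp)}$, and \eqref{eq:crit} applies.

\medskip\noindent\emph{Necessity.}
We show that for any $Y\sim\N(0,u\Sigma)$,
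\begin{equation}\label{eq:width}
\|\E(Y\mid\zeta,\omega)-\zeta F(\omega)\|\le1/4\quad\Longrightarrow\quad d\le C_K\,up ,
\end{equation}
where $C_K$ depends only on $K$. With \eqref{eq:crit} and \eqref{eq:hajek}, this gives $d\le C_K\lceil\eps n\rceil p$ eventually, for every $\eps>0$.

By (B1), $\E\|\nabla F\|_{\HS}^2\le\sqrt K$. The Hermite expansion of $F$ gives $\|F(\omega)\|^2\le\sqrt K$ and $\|F(\omega)-F(\omega_v)\|^2\le2(1-v)\sqrt K$. Choose $1-v=1/(32\sqrt K)$. Then $\zeta F(\omega_v)$ has norm one and is within $1/2$ of $\E(Y\mid\zeta,\omega,\omega')$. Let $y$ be the unit vector in the direction of $F(\omega_v)$. We obtain
\[
\tfrac12\le\E\ip{\zeta F(\omega_v)}Y\le K^{1/4}\{\E\ip yY^2\}^{1/2}.
\]
For a fixed unit vector $y_0$, $\E\exp\{\ip{y_0}Y^2/(4u\lambda_1)\}\le\sqrt2$. The variational formula for relative entropy therefore gives
\[
\E\ip yY^2\le4u\lambda_1\{I(\omega_v;Y)+\log\sqrt2\}.
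\]
Finally, $I(\omega_v;Y)\le I(\omega_v;\omega)=-\frac p2\log(1-v^2)$, and $\lambda_1\le K/d$ by (B2). This proves \eqref{eq:width}. \qed

\subsection{Proof of Theorem~\ref{thm:beta}}

For a square-integrable random positive semidefinite matrix $\Gamma$, put
\[
\Ent\Gamma=\E\Tr(\Gamma\log\Gamma)-\Tr(\E\Gamma\log\E\Gamma).
\]

\begin{lemma}\label{lem:matrix}
Let $\E\Gamma=\Sigma$. Then
\[
\tfrac12\big(\E\|\Gamma-\Sigma\|_{\mathrm{tr}}\big)^2\le\Ent\Gamma\le\log\E\Tr(\Gamma\Sigma^{-1}\Gamma).
\]
If $\Gamma$ is a function of a Gaussian vector and $(P_s)$ is its Ornstein--Uhlenbeck semigroup, then $\Ent P_s\Gamma\le e^{-2s}\Ent\Gamma$.
\end{lemma}

\begin{proof}
These facts are known; see \citet{CHT} for the decay of matrix entropies. We have $\Ent\Gamma=\E\Tr\Gamma(\log\Gamma-\log\Sigma)$. Passing to the diagonal parts in an eigenbasis of $\Gamma-\Sigma$ does not increase relative entropy \citep{Lindblad}. Pinsker's inequality then gives the lower bound. If $(\mu_a,y_a)$ and $(\lambda_b,e_b)$ are the eigenpairs of $\Gamma$ and $\Sigma$, then
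\[
\Ent\Gamma=\E\sum_{a,b}\mu_a\ip{y_a}{e_b}^2\log(\mu_a/\lambda_b).
\]
The weights have total mass one, and Jensen's inequality gives the upper bound.

For the last claim, approximation in $L^2$ lets us assume that $\Gamma$ is smooth, bounded with bounded derivatives, and uniformly positive definite. Put
\[
Q(A,B)=\int_0^\infty\Tr\{B(A+z)^{-1}B(A+z)^{-1}\}dz .
\]
In standard Gaussian coordinates, integration by parts gives $\Ent P_s\Gamma=\int_s^\infty J(v)dv$, where $J(v)=\sum_j\E Q(P_v\Gamma,\partial_jP_v\Gamma)$. The function $Q$ is jointly convex \citep{Lieb} and quadratic in $B$, and $\partial_jP_s=e^{-s}P_s\partial_j$. So $J(v+s)\le e^{-2s}J(v)$ by Jensen's inequality. Integrate over $v>0$.
\end{proof}

We use the Gaussian observation process, which is also a form of the stochastic localization behind \citet{EMZ}. Let $O_s=sg+B_s$, where $B$ is a Brownian motion with covariance $\Sigma$, independent of $g$. Let $a_s$ and $\Gamma_s$ be the conditional mean and covariance of $g$ given $(O_v)_{v\le s}$. They depend only on $O_s$, and $\|a_s\|=\beta(1/s)$ is nondecreasing. The innovation $W_s=O_s-\int_0^sa_vdv$ is a Brownian motion with covariance $\Sigma$ in the filtration of $O$ \citep{FKK}. Bayes' rule and It\^o's formula give $da_s=\Gamma_s\Sigma^{-1}dW_s$ with $a_0=0$.

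\medskip\noindent\emph{(a).}
Put $Y=uW_{1/u}\sim\N(0,u\Sigma)$ and $\xi=u\int_0^{1/u}a_sds$. Then
\begin{equation}\label{eq:innov}
g+uB_{1/u}=Y+\xi,\qquad\|\xi\|\le\beta(u).
\end{equation}
Let $\bar\Gamma=\E(u\int_0^{1/u}\Gamma_sds\mid Y)$. For smooth Lipschitz $\chi$, the Clark--Ocone formula and It\^o's isometry give
\[
\E\ip g{\chi(Y)}=\E\ip{a_{1/u}}{\chi(Y)}=\E\Tr(\bar\Gamma\,\nabla\chi(Y)).
\]
Jensen's inequality and the isometry give $\E\Tr(\bar\Gamma\Sigma^{-1}\bar\Gamma)\le u\|a_{1/u}\|^2\le u$. The matrix $\Sigma-\E\bar\Gamma=u\int_0^{1/u}\Cov a_s\,ds$ is positive semidefinite, with trace at most $\beta(u)^2$. Hence $\Gamma=\bar\Gamma+\Sigma-\E\bar\Gamma$ is positive semidefinite, has mean $\Sigma$, and satisfies $\E\Tr(\Gamma\Sigma^{-1}\Gamma)\le1+u$.

Let $Y'$ be $Y$ plus an independent $\N(0,(t-u)\Sigma)$ vector. Let $\psi\in\F_t$ come from $\phi$, which we may take smooth. By \eqref{eq:innov},
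\begin{align*}
\ell_g(\psi)&=\E\ip g{\phi(Y'+\xi)}-\E\Tr(\Sigma\nabla\phi(Y'))\\
&\le\beta(u)+\E\Tr\{(\bar\Gamma-\Sigma)\nabla\phi(Y')\}
\le2\beta(u)+\E\|\E(\Gamma\mid Y')-\Sigma\|_{\mathrm{tr}} .
\end{align*}
Conditioning on $Y'$ acts as $P_s$ with $e^{-2s}=u/t$. By Lemma~\ref{lem:matrix}, the last term is at most $\{2(u/t)\log(1+u)\}^{1/2}$.

\medskip\noindent\emph{(b).}
Let $\kappa$ be the eigenvalue ratio and $t\ge2k$. Lemma~\ref{lem:budget} and \eqref{eq:translate}, applied to $S_k$, give
\[
e^2:=\W(g+\sqrt tG,\sqrt tG)^2\le\delta_k^2+2k/t .
\]
Add a further independent $\N(0,t\Sigma)$ vector to both sides of the coupling. Convexity of $\KL$ and the formula of \citet{Duncan} give
\[
\frac{e^2}{2t\lambda_d}\ge\KL\big(\Law(g+\sqrt{2t}\,G)\,\|\,\N(0,2t\Sigma)\big)
=\frac12\int_0^{1/(2t)}\E\,a_s^\top\Sigma^{-1}a_s\,ds\ge\frac{\beta(4t)^2}{8t\lambda_1}.
\]
So $\beta(4t)^2\le4\kappa(\delta_k^2+2k/t)$. Take $t=\eps n/4$ and $k=\lceil\eta n\rceil$, use \eqref{eq:crit}, and let $\eta\to0$.

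\medskip\noindent\emph{(c).}
Let $g=\pm\sqrt n$ with probability $1/(2n)$ each, and $g=0$ otherwise. Lindeberg's condition fails. For $n\ge2$, the likelihood ratio of $g+\sqrt uG$ to $\sqrt uG$ is at least $1/2$. With an independent copy $g'$, Bayes' rule gives
\[
\beta(u)^2\le2\,\E\,gg'e^{gg'/u}=2n^{-1}\sinh(n/u).
\]
At $u=2n/\log n$ this is at most $n^{-1/2}$.

For the second claim, take Example~\ref{ex:skt} with spherical data, $p\to\infty$, $u_n=o(p)$ and $p=o(n)$. Then \eqref{eq:LU} holds. If $\beta(u_n)\le1/4$, then \eqref{eq:innov} and \eqref{eq:width} give $p^2\le C_Ku_np$, which is false for large $n$. \qed

\subsection{Proof of Theorem~\ref{thm:full}}

The construction uses soft covering by a random codebook, an idea of \citet{Wyner}. Fix $n$ and let $M=\lceil e^{d/n}\rceil$. Draw independent $x_1,\dots,x_M\sim\N(0,I_d)$. Given this codebook, let
\[
X_i=s_ix_{J_i}+N_i,
\]
with independent uniform signs $s_i$, uniform indices $J_i$ and $N_i\sim\N(0,I_d)$. Then $g(X_i)=X_i$ and $T_n=S_n/\sqrt n$. Averaged over codebooks, $\E\|\Sigma-2I_d\|_{\HS}^2=d(d+1)/M$. In this proof we do not normalize $\Sigma$.

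Let $\nu$ be the law of $T_n$ given that $J_1,\dots,J_n$ are distinct. It is within $n^2/M$ of $\Law(T_n)$ in total variation. It is a mixture of the laws $\N(a,I_d)$, with $a=n^{-1/2}\sum_is_ix_{J_i}$. Write $\varphi_v$ for the $\N(0,vI_d)$ density. For two independent draws $a,a'$,
\[
1+\chi^2\big(\nu\,\|\,\N(0,2I_d)\big)=\E_{a,a'}\int\frac{\varphi_1(y-a)\varphi_1(y-a')}{\varphi_2(y)}\,dy .
\]
Fix the signs and indices of both draws, and suppose that they share $j$ indices. Under the law of the codebook, $a$ and $a'$ are standard Gaussian vectors with cross-covariance $\rho I_d$, where $|\rho|\le j/n$. Gaussian integration shows that the integral has mean $(1-\rho/2)^{-d}\le2^{jd/n}$. The probability of sharing $j$ indices is at most $\binom nj(n/M)^j$. Hence
\[
1+\E\chi^2\big(\nu\,\|\,\N(0,2I_d)\big)\le\big(1+n2^{d/n}/M\big)^n\longrightarrow1\qquad(d\to\infty).
\]
For each $n$ we can therefore fix $d\ge n^2$ and a codebook for which this divergence, $n^2/M$ and $\|\Sigma-2I_d\|_{\HS}$ are all at most $1/n$. By Pinsker's inequality, $\N(0,\Sigma)$ and $\N(0,2I_d)$ are also close in total variation. This proves the first assertion.

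Let $k=\lceil n/16\rceil$ and apply \eqref{eq:hajek} with $A=(s_1,J_1,N_1)$. Conditioning further gives $Y\sim\N(0,k\Sigma)$ with
\[
\|\E(Y\mid s_1,J_1)-s_1x_{J_1}\|\le\sigma\delta_k .
\]
Here $\|x_{J_1}\|^2=(1+o(1))d$ and $\sigma^2=(2+o(1))d$. On the other hand, the variational formula for relative entropy gives
\[
\|\E(Y\mid s_1,J_1)\|^2\le2k\|\Sigma\|_{\op}\,I(s_1,J_1;Y)\le2k\|\Sigma\|_{\op}\log(2M)=(1/4+o(1))d .
\]
Thus $\liminf\delta_k\ge1/(2\sqrt2)$, and \eqref{eq:LU} fails by \eqref{eq:crit}. \qed

\end{document}
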